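# On the Sample Complexity of Learning Acyclic Probabilistic Finite Automata from Noisy Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ron, Singer, and Tishby proved that acyclic probabilistic finite automata (APFAs) with $\mu$-distinguishable states can be learned in polynomial time. We ask how much symbol noise this result can tolerate. For every $\eta>0$ and all small $\mu$, we construct $\mu$-distinguishable APFAs with $\mathrm{poly}(1/\mu)$ states, over an alphabet depending only on $\eta$, whose distributions take $\Omega(\exp(p/\mu^{2-\eta}))$ strings to learn when each symbol is independently erased, substituted, or deleted with probability $p$. The bound is unconditional. For erasures with $p\le 1/3$ the exponent 2 is optimal: a computationally unbounded learner achieves small variation distance from $\exp(\tilde O(p/\mu^2))$ strings, up to a polynomial factor.

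We give two further lower bounds. Under the noisy parity assumption, for erasure rates between $\mu^{2-\eta}$ and $1/2$, one cannot efficiently learn even to evaluate the distribution of the noisy strings. Under substitutions at any constant rate, learning $n$-state APFAs takes $n^{\Omega(\log n)}$ strings already for $\mu=1/4$.

## 1. INTRODUCTION

Strings obtained from speech or handwriting usually reach a learner with some symbols missing or wrong. Models built around a single prototype string account for such errors explicitly. Probabilistic automata capture much longer dependencies, but their learning guarantees assume that every symbol is recorded correctly.

The basic guarantee is due to Ron, Singer, and Tishby [14]. Call an APFA *$\mu$-distinguishable* if any two of its states differ by at least $\mu$ in the probability they assign to some string. Such automata can be learned in time polynomial in their size and in $1/\mu$, although general APFAs are as hard to learn as noisy parities [8].

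There is reason to hope that this guarantee survives noise. A lost symbol makes the learner lose track of the state, but distinguishability means that later symbols carry evidence about the state. Moreover, the probability of any one string can be estimated efficiently at every constant erasure rate [10].

In this paper we show that the guarantee does not survive, and we locate the erasure rate at which polynomial samples stop being enough. For every fixed $\eta>0$ we construct two $\mu$-distinguishable APFAs of size polynomial in $1/\mu$ whose distributions are far apart, but whose noisy distributions are within

$$\exp\left(-p/\mu^{2-\eta}\right)$$

of each other (Theorem 1). Here $p$ is the rate of erasures, substitutions, or deletions. In the other direction, for erasures with $p\le1/3$, every $n$-state $\mu$-distinguishable APFA can be learned to variation distance $\varepsilon$ from

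$$\exp\left(O\left(p\,\mu^{-2}\log(2/\mu)\log(2n/\varepsilon)\right)\right)$$

strings, up to a polynomial factor (Theorem 2). This second result bounds the sample size only, not the running time. Thus polynomial samples suffice at erasure rate $O(\mu^2/\log(2/\mu))$, and they do not suffice at rate $\mu^{2-\eta}$.

The main difficulty lies in reaching the exponent 2 in the lower bound. The automaton must keep advertising its state for almost $1/\mu^2$ random steps, yet the advertisements must reveal exponentially little about a parity stored in that state. We arrange that arbitrarily many consecutive advertisements of a stored number have a joint likelihood of degree one in a cosine of that number. Such slowly varying functions are almost orthogonal to parity.

The same construction rules out, under the noisy parity assumption, the alternative of efficiently learning to evaluate the noisy distribution itself (Theorem 3). A separate example shows that Theorem 2 fails for substitutions (Theorem 4).

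### 1.1. Other Related Work

Clark and Thollard [2] and Palmer and Goldberg [11] extended the result of [14] to automata with cycles. Balle, Castro, and Gavaldà [1] proved that algorithms in a restricted query model need $\mu^{-c}$ queries for every $c<1$. These works concern clean strings. We know of no earlier bounds in terms of $\mu$ under symbol noise.

The closest line of work is *population recovery* [5, 10], in which an arbitrary distribution on strings of length $D$ is estimated in the $L_\infty$ norm. Its sample complexity is polynomial at every constant erasure rate. Under bit flips, for constant accuracy and noise rate, it is $\exp(\Theta(D^{1/3}))$ [3, 12]. Theorem 1 shows that erasures make learning an automaton exponentially expensive even though the $L_\infty$ problem remains easy. Exponential lower bounds were also obtained recently for learning halfspaces with a margin under erasures [9], and for estimating the parameters of partially observed decision processes [16].

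We use several existing ideas. Parity automata come from Kearns *et al.* [8]. Our advertisements are Doob transforms of a simple random walk. We store partial sums in a hierarchy of the kind used for continual counting [6], and Theorem 3 splits a bit into shares as in [7]. Theorem 2 uses a quantitative form of the synchronization studied by Travers and Crutchfield [15], and it extends an unbiased estimator of Dvir *et al.* [5].

### 1.2. Organization of the Paper

Sections 2 and 3 fix notation and the learning model. Section 4 describes the construction and Section 5 analyzes it. Section 6 proves the upper bound, Section 7 gives the two further lower bounds, and Section 8 lists open problems. Two technical lemmas are proved in the Appendix.

## 2. PRELIMINARIES

An APFA $M$ has a set $Q$ of $n$ states, a starting state $q_0\in Q$, a final state $q_f\notin Q$, an alphabet $\Sigma$, and a final symbol $\zeta\notin\Sigma$. In state $q$ it emits $\sigma\in\Sigma\cup\{\zeta\}$ with probability $\gamma(q,\sigma)$ and moves to $\tau(q,\sigma)$. It enters $q_f$ exactly when it emits $\zeta$. The transition graph is acyclic, so a generated string has at most $n$ symbols.

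We extend $\tau$ to words and write $P^M$ for the generated distribution. We write $P_q(s)$ for the probability that the string generated from $q$ begins with $s$. Variation distance, which is half the $L_1$ distance, is denoted by $\mathrm{TV}$.

**Definition 2.1** [14]. States $q,q'$ are *$\mu$-distinguishable*, for $0<\mu\le1$, if $|P_q(s)-P_{q'}(s)|\ge\mu$ for some word $s$. An APFA is $\mu$-distinguishable if all pairs of distinct states in $Q$ are.

We specify our examples in an abbreviated form. The alphabet consists of *choice symbols* and two *plain symbols* $0,1$. We list only the *main states*, each of which emits a random choice symbol. The state and the symbol determine a possibly empty word of plain symbols, which is then *written*. They also determine whether the run continues at a given main state or terminates. In the latter case $\zeta$ is appended to the word.

To obtain an APFA, we add an *auxiliary state* $(u,q)$ for every nonempty suffix $u$ of a written word, where $q$ is the main or final state that follows. From $(u,q)$ the automaton emits $u$, one symbol at a time, and arrives at $q$.

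**Lemma 2.1.** *If the main states are pairwise $\mu$-distinguishable, then so are all the states.*

*Proof.* The first symbol of $u$ has probability 1 from $(u,q)$ and probability 0 from any main state. Now consider distinct states $(u,q)$ and $(u',q')$ with $|u|\le|u'|$.

If $u\ne u'$, then $u'$ has probability 1 from the second state. It has probability 0 from the first, because either $u$ is not a prefix of $u'$, or $u$ is followed by a choice symbol.

If $u=u'$, then $q$ and $q'$ are distinct main states. A word $s$ distinguishing them gives a word $us$ distinguishing the two auxiliary states. ∎

## 3. THE LEARNING MODEL

The *erasure channel* with rate $p$ replaces each symbol other than $\zeta$ by "?", independently with probability $p$. We denote the resulting distribution by $\mathcal E_p(P^M)$. The *substitution channel* then replaces each "?" by a uniform symbol of $\Sigma$, whereas the *deletion channel* removes it. Both post-process the erased string, so lower bounds for erasures apply to them as well.

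The learner knows $n,\Sigma,\mu,p$ and receives independent noisy strings from an unknown $\mu$-distinguishable APFA $M$ with at most $n$ states. With probability at least $1-\delta$, it must output a distribution within variation distance $\varepsilon$ of the clean distribution $P^M$. Except in Section 7.1, neither its running time nor the form of its hypothesis is restricted.

**Lemma 3.1.** *Suppose that two targets satisfy $\mathrm{TV}(P^{M_0},P^{M_1})\ge3/4$ and that their noisy distributions are within variation distance $\rho$. Then learning with $\varepsilon=\delta=1/3$ requires at least $1/(3\rho)$ strings.*

*Proof.* No hypothesis is within $1/3$ of both targets. Hence the two distributions of a sample of size $m$ must be at distance at least $1/3$. Their distance is at most $m\rho$. ∎

By Pinsker's inequality, the same lower bound holds for the criterion of [14], with KL-divergence at most $1/5$.

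## 4. THE CONSTRUCTION

### 4.1. An Informal Description

Both automata emit $L$ random bits. One ends with their parity and the other with its complement. A single erased bit would make the two indistinguishable, but the states that carry the running parity are not distinguishable either.

One remedy is to stop and reveal the state with probability $\mu$ at every step. Most runs then stop within $O(1/\mu)$ steps, which limits the lower bound to $\exp(O(p/\mu))$. Another remedy is to emit, at every step, a coin whose bias is $\pm\mu$ according to the parity. This stops no runs, but the last coin is visibly correlated with the final bit.

We instead store sums of bits modulo an integer $N$. A stored sum $z$ is advertised by a $\pm1$ walk. The drift depends on the current position $A$ in such a way that the likelihood of a whole path telescopes to a multiple of $1+aA\,c(z)$, where $c$ is a cosine of period $N$. This factor stays positive while $|A|<1/a$, which allows about $1/a^2$ steps.

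A new walk is needed whenever a stored sum changes. We therefore keep the sum in $d$ registers, corresponding to the digits of the current time in base $f$. Each bit then takes part in at most $df$ walks, although there are $L=f^d$ bits. With $N=8df$, the likelihood of all the walks varies slowly in each bit.

### 4.2. A Formal Description

Fix integers $f\ge2$ and $d\ge1$, and put

$$L=f^d,\qquad N=8df,\qquad R=\lceil3\sqrt L\,\rceil,\qquad a=\frac1{2R},\qquad c(z)=\cos\frac{2\pi(z+1/4)}{N}.$$

The choice symbols are the triples $(i,y,x)\in\{0,\dots,d-1\}\times\{\pm1\}\times\{0,1\}$, so $|\Sigma|=4d+2$. A run consists of rounds $t=0,\dots,L-1$, and round $t$ begins with a choice symbol $(i_t,y_t,x_t)$.

Let $[t]_i=f^i\lfloor t/f^i\rfloor$. At the start of round $t$, *register* $i$ and *counter* $i$ hold, respectively,

$$z_i=\sum_{[t]_{i+1}\le s<[t]_i}x_s \pmod N,\qquad\qquad A_i=\sum_{[t]_i\le s<t,\ i_s=i}y_s. \tag{1}$$

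The main states are the reachable pairs $(v,z)$, where $v=(t,A_0,\dots,A_{d-1})$ has all $|A_i|<R$, and $z=(z_0,\dots,z_{d-1})$. Give the possible values of $v$ distinct binary names of equal length $O(d\log L)$.

For $b\in\{0,1\}$, the automaton $M_b$ acts as follows in state $(v,z)$.

1. It emits $(i,y,x)$ with probability
$$\frac1{4d}\cdot\frac{1+a\,c(z_i)(A_i+y)}{1+a\,c(z_i)A_i}. \tag{2}$$
2. It writes the name of $v$.
3. If $|A_i+y|=R$, it terminates. We say that the run *aborts*.
4. Otherwise, if $t=L-1$, it writes the bit $b+x_0+\dots+x_{L-1}\bmod2$ and terminates.
5. Otherwise, it moves to the main state given by (1) for round $t+1$.

The numerator and denominator of the second fraction in (2) lie in $[1/2,3/2]$, and the probabilities sum to 1. Step 4 is well defined because $N$ is even and $z_0+\dots+z_{d-1}\equiv\sum_{s<t}x_s\pmod N$.

Step 5 also depends only on the state and the emitted symbol. Let $j$ be the largest integer such that $f^j$ divides $t+1$. Register $j$ becomes $z_0+\dots+z_j+x$, lower registers become 0, and higher registers are unchanged. The sign $y$ is added to $A_i$, after which $A_0,\dots,A_j$ are reset to 0.

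There are at most $L(2RN)^d$ main states, each giving rise to $O(d^2\log L)$ auxiliary states. Since $R\le4\sqrt L$ and $N\le8L$, each automaton has $L^{O(d)}$ states.

## 5. ANALYSIS OF THE CONSTRUCTION

**Theorem 1.** *(a) Fix $0<\eta<1$. For every sufficiently small $\mu$ there are two $\mu$-distinguishable APFAs $M_0,M_1$, with $\mu^{-O(1/\eta)}$ states and $O(1/\eta)$ symbols, such that $\mathrm{TV}(P^{M_0},P^{M_1})\ge3/4$ and, for every $p\in[0,1]$,*

$$\mathrm{TV}\big(\mathcal E_p(P^{M_0}),\mathcal E_p(P^{M_1})\big)\le\exp\left(-p/\mu^{2-\eta}\right).$$

*Consequently, learning with $\varepsilon=\delta=1/3$ requires at least $\frac13\exp(p/\mu^{2-\eta})$ strings under each of the three channels.*

*(b) With $2^{O(\log^2(1/\mu))}$ states and $O(\log(1/\mu))$ symbols, the same statements hold with $p/\mu^{2-\eta}$ replaced by $\Omega\big(p/(\mu^2\log^6(1/\mu))\big)$.*

### 5.1. The Clean Distributions

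**Lemma 5.1.** *$M_0$ and $M_1$ are $\mu_0$-distinguishable for $\mu_0=1/(1152\,d^3f^2\sqrt L)$.*

*Proof.* By Lemma 2.1 it suffices to compare distinct main states $(v,z)$ and $(v',z')$.

Suppose $v\ne v'$. Some choice symbol has probability at least $1/(4d)$ from the first state. This symbol followed by the name of $v$ has probability at least $1/(4d)$ from the first state and 0 from the second.

Suppose $v=v'$, and choose $i$ with $z_i\not\equiv z_i'\pmod N$. Since $|\sin\pi\theta|$ is at least twice the distance from $\theta$ to the nearest integer,

$$|c(z_i)-c(z_i')|=2\left|\sin\frac{\pi(z_i+z_i'+1/2)}N\right|\left|\sin\frac{\pi(z_i-z_i')}N\right|\ge\frac4{N^2}.$$

By (2), the two probabilities of the symbol $(i,+1,0)$ differ by

$$\frac a{4d}\cdot\frac{|c(z_i)-c(z_i')|}{(1+a\,c(z_i)A_i)(1+a\,c(z_i')A_i)}\ge\frac a{4d}\cdot\frac49\cdot\frac4{N^2}=\frac2{9dRN^2}\ge\mu_0.\qquad∎$$

A *phase* $g$ of register $i$ is a maximal block of rounds on which $[t]_i$ is constant. Throughout the phase, the register holds the sum of the bits indexed by one fixed interval $I_g=\{s:[t]_{i+1}\le s<[t]_i\}$. Counter $i$ is 0 at the start of the phase. Let $A_g$ be the sum of the signs $y_t$ emitted so far in rounds of the phase with $i_t=i$.

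**Lemma 5.2.** *A run aborts with probability less than $1/4$. Hence $\mathrm{TV}(P^{M_0},P^{M_1})\ge3/4$.*

*Proof.* Let $\Phi=\sum_gA_g^2$, where the sum is over all phases of all registers. Each round changes one term from $A^2$ to $(A+y)^2$. Condition on the past and on the selected register $i$, and write $c=c(z_i)$. By (2) the mean of $y$ is $ac/(1+acA)$, so the expected increase of $\Phi$ is

$$1+\frac{2acA}{1+acA}\le\frac53.$$

The final value of $\Phi$ therefore has mean at most $5L/3$. An aborted run has $\Phi\ge R^2\ge9L$, so by Markov's inequality a run aborts with probability at most $5/27$. A run that does not abort produces a string that the other automaton cannot generate. ∎

### 5.2. The Noisy Distributions

We use Bernstein's inequality [17, Chapter X]: a trigonometric polynomial $G$ of period $N$ and degree at most $H$ satisfies $\max|G'|\le(2\pi H/N)\max|G|$.

**Lemma 5.3.** *The erased distributions of $M_0$ and $M_1$ are within variation distance $e^{-pL/2}$. This holds even if only choice symbols are subject to erasure.*

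*Proof.* We may reveal the erasure pattern and the whole string, except for the bits $x_t$ of rounds whose choice symbol was erased. The erased string is a function of this information. Aborted runs have equal probabilities under the two automata and contribute nothing to the distance.

Let $w=((i_t,y_t))_{t<L}$. The names that are written, and whether the run aborts, depend only on $w$. Let $W$ be the set of sequences $w$ that do not abort, and let $A_g(w)$ be the final value of $A_g$. The ratios in (2) telescope within each phase. Thus, for $w\in W$ and $x\in\{0,1\}^L$, the choice symbols equal $(w,x)$ with probability $2^{-L}F_w(x)$, where

$$F_w(x)=(2d)^{-L}\prod_g\Big(1+a\,A_g(w)\;c\Big(\sum_{s\in I_g}x_s\Big)\Big). \tag{3}$$

Formula (3) defines $F_w$ on all of $\mathbb R^L$. We need two properties of this extension.

First, for every real $x$,

$$F_w(x)\ge0\quad\text{and}\quad\sum_{w\in W}F_w(x)\le1. \tag{4}$$

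Indeed, fix $x$ and put $c_g=c(\sum_{s\in I_g}x_s)\in[-1,1]$. Consider the process that, until it aborts, selects $(i,y)$ in each round with probability

$$\frac1{2d}\cdot\frac{1+ac_g(A_g+y)}{1+ac_gA_g},$$

where $g$ is the current phase of register $i$. These are valid probabilities, and the process produces $w\in W$ with probability $F_w(x)$.

Second, $F_w$ is a trigonometric polynomial of period $N$ and degree at most $df$ in each variable. Indeed, if $s\in I_g$ for a phase $g$ of register $i$, then the phase lies in the aligned block of $f^{i+1}$ rounds containing $s$. That block contains $f$ phases of register $i$. So $x_s$ occurs in at most $df$ factors of (3), each of degree one.

Let $E\subseteq\{0,\dots,L-1\}$ be the set of erased rounds, which contains each round independently with probability $p$. Write $|x|$ for the number of ones in $x$. The probabilities under $M_0$ and $M_1$ of $(w,x)$ with last bit $e$ differ by $(-1)^{|x|+e}2^{-L}F_w(x)$. The distance to be bounded is therefore

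$$\mathbb E_E\Bigg[2^{-L}\sum_{x_{\bar E}}\ \sum_{w\in W}\Big|\sum_{x_E\in\{0,1\}^E}(-1)^{|x_E|}F_w(x)\Big|\Bigg]. \tag{5}$$

Fix $E$ and $x_{\bar E}$. Choose signs $\epsilon_w\in\{\pm1\}$ so that the sum over $w$ in (5) equals $\sum_{x_E}(-1)^{|x_E|}G(x)$, where $G=\sum_w\epsilon_wF_w$. By (4), $|G|\le1$ on $\mathbb R^L$.

Differentiation does not increase the degree in any variable, and $2\pi df/N=\pi/4<1$. Applying Bernstein's inequality once for each variable in $E$ shows that the mixed derivative $\partial_EG$ is bounded by 1 in absolute value. Hence

$$\Big|\sum_{x_E}(-1)^{|x_E|}G(x)\Big|=\Big|\int_{[0,1]^E}\partial_EG\;dx_E\Big|\le1.$$

There are $2^{L-|E|}$ choices of $x_{\bar E}$, so (5) is at most $\mathbb E\,2^{-|E|}=(1-p/2)^L\le e^{-pL/2}$. ∎

### 5.3. Proof of Theorem 1

For (a), let $d=\lceil8/\eta\rceil$, and let $f$ be the largest integer with $1152\,d^3f^{2+d/2}\le1/\mu$. For small $\mu$ we have $f\ge2$, $\mu_0\ge\mu$, and

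$$L=\Theta_d\big(\mu^{-2+8/(d+4)}\big).$$

Since $8/(d+4)<\eta$, it follows that $L/2\ge\mu^{-(2-\eta)}$ for small $\mu$. Also $L\le\mu^{-2}$, so there are $\mu^{-O(1/\eta)}$ states.

For (b), let $f=2$, and let $d$ be the largest integer with $4608\,d^32^{d/2}\le1/\mu$. Then $d=\Theta(\log(1/\mu))$ and $L=\Theta(\mu^{-2}/\log^6(1/\mu))$.

In both cases the claims follow from Lemmas 5.1–5.3 and Lemma 3.1. ∎

## 6. AN UPPER BOUND FOR ERASURES

**Theorem 2.** *Under erasures with $p\le1/3$, $\mu$-distinguishable APFAs with at most $n$ states can be learned, with unrestricted computation, from*

$$\mathrm{poly}\big(n,|\Sigma|,1/\mu,1/\varepsilon,\log(1/\delta)\big)\cdot\exp\left(O\big(p\,\mu^{-2}\log(2/\mu)\log(2n/\varepsilon)\big)\right)$$

*strings. The hypothesis is an APFA.*

In particular, the exponent $2-\eta$ in Theorem 1(a) cannot be replaced by any constant greater than 2.

### 6.1. Deviations

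The plan is to show that a suffix of the text read so far usually determines the state, and that the statistics of these suffixes survive erasures. The suffixes can be very long, so we measure them by their number of unlikely symbols.

Fix a most likely symbol at each state. If $P_q(u)>0$, let $\mathrm{dev}_q(u)$ count the steps at which $u$, read from $q$, uses a different symbol. Each such step has probability at most $1/2$, so

$$P_q(u)\le2^{-\mathrm{dev}_q(u)}. \tag{6}$$

Put $h=\lceil\log_2(2/\mu)\rceil+1$.

**Lemma 6.1.** *Let $q,q'$ be states of a $\mu$-distinguishable APFA, let $j\ge0$ be an integer, and let $U\subseteq\Sigma^*$ be prefix-free. Suppose every $u\in U$ satisfies $P_q(u)P_{q'}(u)>0$, $\tau(q,u)\ne\tau(q',u)$, and $\mathrm{dev}_q(u)>jh$. Then*

$$\sum_{u\in U}\sqrt{P_q(u)P_{q'}(u)}\le(1-\mu^2/8)^j.$$

A *default rule* over an alphabet $\Gamma$ is a map $\phi:\Gamma^*\to\Gamma$. A word $u$ *departs* from the rule at position $i$ if $u_i\ne\phi(u_1\cdots u_{i-1})$.

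**Lemma 6.2.** *Let $P,P'$ be distributions on $\Gamma^\ell$. Suppose they are within variation distance $\rho$ after each symbol is independently erased with probability $p<1/2$. If $U$ is the set of words in $\Gamma^\ell$ that depart from a fixed default rule at most $K$ times, then*

$$\sum_{u\in U}|P(u)-P'(u)|\le2(1-2p)^{-K}\rho.$$

Both lemmas are proved in the Appendix. We combine them by comparing two automata with a common variable memory source, a position-dependent version of the sources in [13].

**Lemma 6.3.** *Let $M,M'$ be $\mu$-distinguishable APFAs with at most $n$ states. Let $p<1/2$, $0<\beta<1$, and $k=h\lceil8\mu^{-2}\ln(n^2/\beta)\rceil$. If $\rho=\mathrm{TV}(\mathcal E_p(P^M),\mathcal E_p(P^{M'}))$, then*

$$\mathrm{TV}(P^M,P^{M'})\le4n\beta+4n^3(1-2p)^{-(k+2)}\rho.$$

*Proof.* Call $u\in\Sigma^*$ *light* if some state $q$ of $M$ or $M'$ has $P_q(u)>0$ and $\mathrm{dev}_q(u)\le k$. For $0\le t<n$, the *context* of $x\in\Sigma^t$ is its shortest suffix that is not light, or $x$ itself if there is none. Let $C_t$ be the set of these contexts. All proper suffixes of a context are light. It follows that $x\in\Sigma^t$ has context $u\in C_t$ exactly when $x$ ends with $u$.

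*Guessing the state.* For $u\in C_t$, guess the state of $M$ as follows. If $|u|=t$, guess $\tau(q_0,u)$. Otherwise guess $\tau(q',u)$, where $q'$ maximizes $P_{q'}(u)$. Use an arbitrary state if the transition is undefined.

We claim that, for each $t$, the probability that $M$ generates a prefix in $\Sigma^t$ on which the guess is wrong is at most $\beta$. Fix a length $\ell<t$ for the context, and condition on the state $q$ after $t-\ell$ symbols. An error requires the next $\ell$ symbols to form a word $u$ with $\mathrm{dev}_q(u)>k$. It also requires a state $q'$ with $P_{q'}(u)\ge P_q(u)>0$ and $\tau(q',u)\ne\tau(q,u)$.

For such words $P_q(u)\le\sqrt{P_q(u)P_{q'}(u)}$. By Lemma 6.1 their total probability, for a fixed $q'$, is at most $\beta/n^2$. Summing over $q'$ and $\ell$ proves the claim. The same construction and bound apply to $M'$.

*Comparing the predictions.* Let $\gamma_u$ and $\gamma'_u$ be the next-symbol distributions at the two guessed states, where we suppress the dependence on $t$. Let $P_t(u,\sigma)$ be the probability that $M$ generates a prefix in $\Sigma^t$ with context $u$, followed by $\sigma\in\Sigma\cup\{\zeta\}$. Let $P_t(u)=\sum_\sigma P_t(u,\sigma)$, and define $P'_t$ likewise for $M'$. The claim gives

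$$\sum_{u\in C_t}\|P_t(u,\cdot)-P_t(u)\gamma_u\|_1\le2\beta,$$

and the same holds for $M'$. With $\Delta_t=\sum_{u,\sigma}|P_t(u,\sigma)-P'_t(u,\sigma)|$, the triangle inequality yields

$$\sum_{u\in C_t}P'_t(u)\,\|\gamma'_u-\gamma_u\|_1\le4\beta+2\Delta_t. \tag{7}$$

Let $S$ be the source that draws each symbol from $\gamma_u$, where $u$ is the current context, and stops at $\zeta$ or after $n$ symbols. Couple it to each automaton one symbol at a time. The first disagreement occurs at step $t+1$ with probability at most $\beta$ for $M$. For $M'$, by (7), this probability is at most $\beta+(2\beta+\Delta_t)$. Hence

$$\mathrm{TV}(P^M,P^{M'})\le4n\beta+\sum_{t<n}\Delta_t. \tag{8}$$

*Bounding $\Delta_t$.* Pad all strings with $\zeta$ to length $n$, and erase the $\zeta$'s at rate $p$ as well. This is post-processing, so the erased distributions of any fixed window remain within distance $\rho$.

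A nonempty context $u$ becomes light when its first symbol is removed. Group the contexts by their length and by a state $q$ witnessing this lightness. There are at most $2n^2$ groups. Within a group, the words $u\sigma$ occupy a fixed window. They depart at most $k+2$ times from the rule that skips the first symbol and then predicts the most likely symbols along the path from $q$. The rule is arbitrary where this is undefined. For $t=0$ there is a single group, consisting of one-symbol words.

Lemma 6.2 now gives $\Delta_t\le4n^2(1-2p)^{-(k+2)}\rho$. Substituting into (8) completes the proof. ∎

### 6.2. Proof of Theorem 2

Let $\beta=\varepsilon/(8n)$, and let $k$ be the value in Lemma 6.3 for distinguishability $\mu/2$. Put

$$\alpha=\min\left\{\frac\mu4,\ \frac{\varepsilon(1-2p)^{k+2}}{32n^3}\right\},\qquad B=\left\lceil\frac{n(|\Sigma|+1)}\alpha\right\rceil.$$

Let $\mathcal C$ be the class of $(\mu/2)$-distinguishable APFAs with at most $n$ states whose probabilities are multiples of $1/B$. Then $\log|\mathcal C|=O(n|\Sigma|\log(nB))$.

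At each state of the target, round the probabilities down to multiples of $1/B$ and give the remainder to one symbol in the support. The distribution generated from any state changes by at most $\alpha$ in variation distance. The rounded automaton therefore belongs to $\mathcal C$, and its erased distribution is within $\alpha$ of the target's.

We apply the minimum distance estimate [4, Chapter 6] to the erased distributions of the members of $\mathcal C$. From $O(\alpha^{-2}\log(|\mathcal C|/\delta))$ examples it returns, with probability at least $1-\delta$, a candidate whose distance from the sampled distribution is at most three times the best distance, plus $\alpha$. We thus obtain $M'\in\mathcal C$ with $\rho\le4\alpha$, and Lemma 6.3 gives $\mathrm{TV}(P^M,P^{M'})\le\varepsilon$.

Finally, $(1-2p)^{-1}\le e^{4p}$ for $p\le1/3$, and $k=O(\mu^{-2}\log(2/\mu)\log(2n/\varepsilon))$. This gives the stated sample size. ∎

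## 7. TWO FURTHER LOWER BOUNDS

### 7.1. Modeling the Noisy Strings

A recognizer might settle for the likelihoods of the noisy strings. Theorem 1 does not exclude this, but its construction yields a computational obstacle.

We use the *noisy parity assumption* [8]. An example is a pair $(\xi,\langle\xi,s\rangle\oplus e)$, where $\xi\in\{0,1\}^\kappa$ is uniform and $e$ is an independent bit equal to 1 with probability $\nu$. The assumption is that, for some constant $0<\nu<1/2$, no polynomial-time algorithm finds every $s$ from such examples with probability at least $1/2$.

**Theorem 3.** *Fix $0<\eta<1$ and an efficiently computable erasure rate $p=p(\mu)$ with $\mu^{2-\eta}\le p\le1/2$ for all small $\mu$. Under the noisy parity assumption, no algorithm running in time $\mathrm{poly}(n,|\Sigma|,1/\mu,1/\varepsilon)$ can do the following for every $\mu$-distinguishable APFA $M$ with $n$ states: given erased strings, output with probability at least $2/3$ a circuit that evaluates a distribution $H$ with $\mathrm{TV}(H,\mathcal E_p(P^M))\le\varepsilon$.*

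*Proof.* Let $\kappa$ be large and $\mu=1/(4\kappa)$. Take the automaton $M_0$ from Theorem 1(a) with parameter $\eta/2$, so that $pL/2\ge\mu^{-\eta/2}$. Modify Step 4 so that, instead of writing $r=\sum_tx_t\bmod2$, the automaton enters a new main state $(1,r,0)$. For $1\le j\le\kappa$, the state $(j,r,\pi)$ uses four new choice symbols.

- With probability $\mu$ it emits the first, writes $j$ and $r$, and terminates.
- With probability $\mu$ it emits the second, writes $j$ and $r\oplus\pi$, and terminates.
- Otherwise it emits a uniform bit $\xi_j$, using the other two symbols. It writes $\kappa-1$ more copies of this bit and moves to $(j+1,r,\pi\oplus s_j\xi_j)$.

Here $j$ is written in binary with a fixed length $O(\log\kappa)$. After step $\kappa$ only $\pi$ is retained. The last main state emits the *label* $\pi\oplus e$ in the same repeated form and terminates.

The two terminating words distinguish $(j,r,\pi)$ from every other main state by $\mu$. The two last states differ from each other by $1-2\nu\ge\mu$, and they share no choice symbol with the original main states. The proof of Lemma 5.1 is unaffected. By Lemma 2.1 the automaton is $\mu$-distinguishable, and its size is polynomial in $\kappa$.

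By Lemma 5.3, complementing $r$ changes its joint distribution with the erased first $L$ rounds by at most $\exp(-\mu^{-\eta/2})$. Hence so does replacing $r$ by an independent uniform bit. After this replacement, the single bit $r$ or $r\oplus\pi$ revealed on early termination is uniform and independent of everything else that is emitted.

We can therefore simulate an erased string from one noisy parity example, without knowing $s$, with superpolynomially small error. (The cosines are computed to exponentially small error.) Run the learner on simulated strings with $\varepsilon=(1-2\nu)/60$. It succeeds with probability at least $2/3-o(1)$.

Call a run *legible* if it reaches the label and at least one copy of each of the $\kappa+1$ repeated bits survives. This event is independent of $\xi$ and has probability at least

$$\tfrac34(1-2\mu)^\kappa\big(1-(\kappa+1)2^{-\kappa}\big)\ge\tfrac13.$$

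Runs that reach the label are longer than all others, so legibility can be read off the erased string. Legible strings fall into pairs that differ only in the label. In a pair of total probability $\omega$, the member labeled $\langle\xi,s\rangle$ has probability $(1-\nu)\omega$. If $H$ does not strictly prefer this member, the pair contributes at least $(1-2\nu)\omega$ to the $L_1$ error. Such pairs have total probability at most $2\varepsilon/(1-2\nu)=1/30$.

Given $\xi$, we can sample a legible pair containing $\xi$ without knowing $s$, and output the label that $H$ prefers. For uniform $\xi$, this predicts $\langle\xi,s\rangle$ with error at most $1/10+o(1)$. Add the predictions for $\xi$ and for $\xi$ with its $i$th bit flipped. The result equals $s_i$ with probability at least $4/5-o(1)$. Majority votes recover $s$, contradicting the assumption. ∎

### 7.2. Substitutions at Constant Distinguishability

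For constant $\mu$, Theorem 2 gives polynomial sample complexity under erasures with $p\le1/3$. Substitutions behave differently.

**Theorem 4.** *For every fixed substitution rate $p>0$, learning $\frac14$-distinguishable APFAs with at most $n$ states over six symbols, with $\varepsilon=\delta=1/3$, requires $n^{\Omega(\log n)}$ strings.*

*Proof.* The choice symbols are $\circ$, $\bullet$, $\mathsf{go}$, and $\mathsf{stop}$. Let $k\ge1$ and $B=4^k\lceil6/p\rceil$. A *block* has $B$ symbols and a uniform bit called its *flag*. If the flag is 0, all its symbols are $\circ$. If the flag is 1, one uniformly placed symbol is $\bullet$ and the others are $\circ$.

The automaton $M_b$ makes up to $2^{k+1}$ *trials*, each with up to $k$ blocks. After each block it emits $\mathsf{go}$ or $\mathsf{stop}$ with equal probability.

- After $\mathsf{stop}$ it writes a fixed-length *record* of the trial number, the block number, the current flag, and the parity of the earlier flags of the trial. It then begins the next trial, or terminates if none remains.
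- After the $k$th $\mathsf{go}$ of a trial, it writes $b$ plus the parity of the trial's flags and terminates. After an earlier $\mathsf{go}$ it begins the next block.

A main state consists of the number $m$ of symbols emitted in the current block and the current record, whose flag says whether $\bullet$ has appeared. If it has not and $m<B$, the next symbol is $\bullet$ with probability $1/(2B-m)$. For fixed $p$ there are $2^{O(k)}$ states.

From any main state, the word $\circ^{B-m}\,\mathsf{stop}$ followed by the current record has probability at least $1/4$. From every other main state it has probability 0. By Lemma 2.1 both automata are $\frac14$-distinguishable. Some trial is completed with probability at least $1-e^{-2}$, so the clean distributions are at distance greater than $3/4$.

Let $V_0$ and $V_1$ be the noisy distributions of a block with flag 0 and flag 1. Under $V_0$, the ratio $V_1/V_0$ is the average of $B$ independent variables with mean 1 and values in $[0,6/p]$. Its variance is at most $6/(pB)$, and so $\mathrm{TV}(V_0,V_1)\le2^{-k}$.

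Reveal everything except the blocks of the completed trial, if there is one. These blocks are seen only through the channel. Conditional on the earlier trials and on completion, the two joint distributions of these noisy blocks and the last bit $e$ differ by the signed measure

$$(-1)^e\big((V_0-V_1)/2\big)^{\otimes k}.$$

The noisy distance is thus at most $\mathrm{TV}(V_0,V_1)^k\le2^{-k^2}$. Take $k=\Theta(\log n)$ and apply Lemma 3.1. ∎

## 8. DIRECTIONS FOR FURTHER RESEARCH

The learner of Theorem 2 searches through an exponentially large class. We do not know whether polynomial time can be achieved throughout the range $p=O(\mu^2/\log(2/\mu))$.

Our lower bound loses an arbitrarily small power of $\mu$ for automata of polynomial size, and a polylogarithmic factor for automata of quasi-polynomial size. It would be interesting to remove these losses and to use a binary alphabet.

For substitutions and deletions we have proved only lower bounds. In particular, we do not know whether quasi-polynomially many strings suffice under substitutions when $\mu$ and $p<1$ are constant.

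## APPENDIX: PROOFS OF TECHNICAL LEMMAS

*Proof of Lemma 6.1.* We use induction on $j$. A prefix-free set has total probability at most 1 from each state, so the case $j=0$ follows from the Cauchy–Schwarz inequality. Let $j\ge1$ and $U\ne\emptyset$, so that $q\ne q'$.

Choose $s$ with $|P_q(s)-P_{q'}(s)|\ge\mu$. If $P_q(s)<\mu/2$, then $P_{q'}(s)\ge\mu$, and we replace $s$ by its shortest prefix whose probability from $q$ is below $\mu/2$. In either case we now have $|P_q(s)-P_{q'}(s)|\ge\mu/2$, and every proper prefix of $s$ has probability at least $\mu/2$ from $q$.

Let $\Pi$ consist of $s$ and of all words formed from a proper prefix of $s$ by appending a symbol other than the next symbol of $s$. Every generated string begins with exactly one word of $\Pi$. Thus $P_q$ and $P_{q'}$ are distributions on $\Pi$ at variation distance at least $\mu/2$, and

$$\sum_{\pi\in\Pi}\sqrt{P_q(\pi)P_{q'}(\pi)}\le\sqrt{1-\mu^2/4}\le1-\mu^2/8. \tag{9}$$

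By (6), a proper prefix of $s$ has at most $h-1$ deviations from $q$. A word of $\Pi$ with positive probability from $q$ therefore has at most $h$. In particular no $u\in U$ is a proper prefix of $s$, so $u=\pi u'$ for a unique $\pi\in\Pi$.

For each $\pi$ that occurs, the words $u'$ satisfy the hypotheses of the lemma for $\tau(q,\pi)$, $\tau(q',\pi)$, and $j-1$. The induction hypothesis and (9) finish the proof. ∎

*Proof of Lemma 6.2.* For $u\in\Gamma^\ell$ and an erased word $o$, let $\Lambda_u(o)$ be the product over positions $i$ of the following weights.

- If $u$ follows the rule at $i$, the weight is 1 when $o_i\in\{u_i,?\}$ and $-p/(1-p)$ otherwise.
- If $u$ departs from the rule at $i$, the weight is $1/(1-p)$ when $o_i=u_i$ and 0 otherwise.

Given the clean word $x$, the weight at $i$ has mean 1 if $x_i=u_i$ and mean 0 otherwise. The erasures are independent, so the mean of $\Lambda_u$ under the erased version of $P$ is $P(u)$.

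Put $T_K=(1-2p)^{-K}$. We show that $\sum_{u\in U}|\Lambda_u(o)|\le T_K$ by induction on $\ell$, simultaneously for all rules and all $K\ge0$. The case $\ell=0$ is immediate.

If $o_1$ is "?" or the default first symbol, then only words starting with the default symbol contribute. Their first weight is 1, so the induction hypothesis applies.

Otherwise, only words starting with the default symbol or with $o_1$ contribute, and the latter have used one departure. The sum is at most

$$\frac p{1-p}\,T_K+\frac1{1-p}\,T_{K-1}=\frac{p+(1-2p)}{1-p}\,T_K=T_K.$$

For $K=0$ the second contribution is absent, and the bound still holds.

The function $\sum_{u\in U}\mathrm{sign}(P(u)-P'(u))\,\Lambda_u$ is therefore bounded by $T_K$ in absolute value. Its means under the two erased distributions differ by exactly $\sum_{u\in U}|P(u)-P'(u)|$, and they differ by at most $2T_K\rho$. ∎
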